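# Adaptive Matrix Completion with Adversarial Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive exact completion of a low-rank matrix with noisy rows has been studied for non-degenerate random noise. We ask what it costs when the $s$ noisy rows are arbitrary. Let the clean rows have rank $r$, and let their column and row spaces have sparsity numbers $a$ and $b$. We give polynomial-time algorithms that recover every clean row exactly, together with lower bounds. With no assumption on $b$, the noise raises the effective rank from $r$ to $r+rs/(r+a)$, and this order is optimal. If $s<a$ and $b\ge\log r$, the optimal number of observations at constant confidence has the same order as without noise. At failure probability $\epsilon$, the degrees-of-freedom term is multiplied by about $\log(1/\epsilon)/\log(1+a/s)$, and this factor cannot be avoided in general.

## 1 Introduction

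In noisy matrix completion we observe entries of an $n_1\times n_2$ matrix

$$N=M+\Delta,$$

where $M$ has low rank. Versions of the problem differ in the type of noise $\Delta$ and in how the entries are chosen. Here $\Delta$ is supported on at most $s$ rows, and the goal is to recover the other rows exactly.

In the passive setting, the observed entries are given in advance. Chen, Xu, Caramanis and Sanghavi [3] allow arbitrary corrupted columns in an incoherent $n\times n$ matrix. At sampling rate $p$ they tolerate a corrupted fraction of order $p/(r^{3/2}\log^3 n)$. They also show that order $p/r$ is a limit in their model, where the adversary chooses which corrupted entries are seen.

In the adaptive setting [1, 9], each observation may depend on the earlier ones. Ramazanli and Póczos [11] parametrize this problem by the sparsity numbers $a$ and $b$ of the column and row spaces. Without noise, they succeed with probability $1-\epsilon$ using

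$$r(n_1+n_2-r)+O\Big(\frac{n_1n_2}{a}\min\Big\{\log\frac r\epsilon,\ \frac{r+\log(1/\epsilon)}{b}\Big\}\Big)$$

observations. Balcan and Zhang [1] allow non-degenerate random noise in some columns. Jafarov [7] allows it in some rows, and his bound contains the term $(n_1+n_2-s)s$, which is a full row and a full column for each noisy row.

These analyses of noise use its randomness. A random row is independent of the others, and one extra entry reveals this. A row written by an adversary can agree with a clean row in all but one entry. We therefore ask: *in terms of the sparsity numbers, how many adaptive observations are needed when the noisy rows are arbitrary?* We have not found this question in the literature. Its answer involves two quantities:

$$\rho=r+\frac{rs}{r+a},\qquad \kappa=\min\Big\{s+1,\ \Big\lceil\frac{\log(1/\epsilon)}{\log(1+a/s)}\Big\rceil\Big\}.$$

Corollary 1 determines the optimal number of observations, up to constant factors, in the following cases.

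| Case | Optimal number of observations |
|---|---|
| $b=1$, and either $s\le n_2$ or $\epsilon$ is constant | $\min\{n_1n_2,\ \rho(n_1+n_2)+\frac{n_1n_2}{a}\log\frac r\epsilon\}$ |
| $s<a$, $b\ge\log r$, and $\epsilon$ is constant | $r(n_1+n_2)+\frac{n_1n_2}{ab}\log 2r$ |
| $s<a$, $r(a+s)\le n_1\le n_2$, and $\log\frac r\epsilon\le\max\{a,b\}$ | $\kappa rn_2+\frac{n_1n_2}{ab}\log\frac r\epsilon$ |

For example, take an $n\times n$ matrix with $a=b=n/8$ and $s=a-1$. Then $O(rn)$ observations suffice at constant confidence, while the bound of [7] is of order $n^2$ even for random noise. The last line shows an effect absent from the noiseless bound above: confidence multiplies the degrees-of-freedom term.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. The submatrices of $N$ on rows $R$, on columns $C$, and on both are $N_{R:}$, $N_{:C}$ and $N_{R:C}$. The *sparsity number* of a subspace $\mathcal X$ is

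$$\psi(\mathcal X)=\min\{\|x\|_0: x\in\mathcal X,\ x\ne0\},\qquad \psi(\{0\})=\infty.$$

Logarithms are natural, and running times count exact arithmetic operations.

**The problem.** An unknown set $\Gamma$ of at most $s$ rows is *noisy*, and the rows in $G=[n_1]\setminus\Gamma$ are *clean*. Let $U$ and $V$ be the column and row spaces of $N_{G:}$. We assume only that

$$\dim V\le r,\qquad \psi(U)\ge a,\qquad \psi(V)\ge b.$$

The matrix is fixed before the algorithm draws its random bits. The algorithm knows $\epsilon\in(0,1/16]$ and the positive integers $r,s,a,b$. We take $r,a\le n_1/8$, $r,b\le n_2/8$ and $s\le n_1$.

An algorithm *succeeds* if its output agrees with $N$ on every clean row. Its *cost* is its expected number of observations on the worst instance. Let $Q$ be the optimal cost among algorithms that succeed with probability at least $1-\epsilon$ on every instance.

If a subspace does not contain $V$, some linear functional vanishes on it but not on $V$. The values of this functional on the clean rows form a nonzero vector of $U$. This gives:

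**(F1)** A subspace that does not contain $V$ misses at least $a$ clean rows.

**Pivots.** As in [7, 11], we keep sets $R,C$ of fully observed rows and columns with $N_{R:C}$ invertible. Let $W$ be the row space of $N_{R:}$. The estimate and the *residual* are

$$\widehat N=N_{:C}N_{R:C}^{-1}N_{R:},\qquad Z=N-\widehat N.$$

The rows of $Z$ are the images of the rows of $N$ under the linear map $x\mapsto x-x_CN_{R:C}^{-1}N_{R:}$. This map has kernel $W$ and fixes every vector that vanishes on $C$.

Observing $N_{ij}$ reveals $Z_{ij}$. If $Z_{ij}\neq0$, we may *pivot at* $(i,j)$ by adding $i$ to $R$ and $j$ to $C$. This costs at most $n_1+n_2$ observations and replaces $Z$ by $Z-Z_{:j}Z_{i:}/Z_{ij}$.

Call a column set *separating* if no nonzero vector of $V$ vanishes on it. We use three more facts.

**(F2)** A column of $Z$ that is nonzero on $G$ has at least $a$ nonzero clean entries, because its clean part lies in $U$.

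**(F3)** If $C$ is not separating, at least $b$ columns of $Z$ are nonzero on $G$. Indeed, a nonzero $v\in V$ that vanishes on $C$ is its own residual, so it lies in the row space of $Z_{G:}$.

**(F4)** If $V\subseteq W$, then $Z_{G:}=0$ and $C$ is separating.

To *complete from* a row set $K$, we read these rows, choose a basis $R\subseteq K$ of their span, choose $C$ with $N_{R:C}$ invertible, and read the columns $C$. This costs at most $|K|(n_1+n_2)$.

## 3 Main Results

With random noise, the condition $\psi(U)>1$ makes the noisy rows identifiable [7]. With arbitrary noise, a noisy row may differ from a clean one in a single entry, so we do not ask for the set $\Gamma$.

The corresponding condition for identifying $V$ is $s<a$. Suppose that $G$ and $G'$ are both admissible clean sets for one matrix. Then $G\cap G'$ omits fewer than $a$ rows of each, so by (F1) it spans both row spaces. Hence a successful output determines $V$ with no further observations. For $s\ge a$ this fails: take $a$ copies of each of two independent vectors, and zero rows elsewhere.

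Computing $V$ is a robust subspace recovery problem (see [6]), and our algorithms avoid it. They find a small space $W\supseteq V$, which is enough by (F4).

### 3.1 Any number of noisy rows

The idea of the first algorithm is to pivot only inside a random set of rows. The set is small enough to contain few noisy rows, and large enough to keep a proportional sparsity number. The proof of the next lemma combines a waiting-time argument, as in matroid sampling [8], with the standard double-sampling trick.

**Lemma 1.** *For each integer $\lambda\ge1$ there are an integer $1\le a'\le8(r+\lambda)$ and a probability $q\le 8a'/a$, depending only on $r,a,\lambda$, with the following property. Put each row in $H$ independently with probability $q$. Then, with probability at least $1-e^{-\lambda}$, every nonzero vector of $U$ has at least $a'$ nonzero entries in $H$.*

We call such an $H$ *good*. For good $H$, the matrix $N_{H:}$ is an instance with the same $V$ and with $a'$ in place of $a$.

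*Proof.* If $a\le8(r+\lambda)$, take $q=1$ and $a'=a$. Otherwise let $a'=r+\lambda$ and $t=8a'/a<1$. Give the rows independent $\mathrm{Exp}(1)$ arrival times, and let $H$ consist of those that arrive by time $t$. Thus $q=1-e^{-t}\le t$.

Let $T$ be the first time at which the clean rows that have arrived span $V$. By (F1), $T$ is stochastically dominated by a sum of $r$ independent exponentials of rate $a$. Therefore

$$\Pr(T>t/2)\le e^{-at/4}\,\mathbb E e^{aT/2}\le2^re^{-2a'}.$$

Condition on an $H$ that is not good, and fix a nonzero $u\in U$ with fewer than $a'$ nonzero entries in $H$. Each of the corresponding rows arrives after $t/2$, independently, with conditional probability $1/(1+e^{t/2})\ge1/e$. If all of them do, then $T>t/2$. Hence

$$\Pr(H\text{ is not good})\le e^{a'}2^re^{-2a'}\le e^{-\lambda}.\qquad\blacksquare$$

**Algorithm 1.**

1. Draw $H$ as in Lemma 1 with $\lambda=\lceil\log(2/\epsilon)\rceil$. Set $R=C=\emptyset$.
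2. Repeat $\lceil (|H|n_2/a')\log(2r/\epsilon)\rceil$ times: observe a uniformly random entry $(i,j)\in H\times[n_2]$, and pivot there if $Z_{ij}\ne0$.
3. Output $\widehat N$.

**Theorem 1.** *For all $s$ and $b$, Algorithm 1 runs in polynomial time, succeeds with probability at least $1-\epsilon$, and has cost*

$$O\Big(\rho(n_1+n_2)+\frac{n_1n_2}{a}\log\frac r\epsilon+\frac{n_1s}{a}\log\frac1\epsilon\Big).$$

*Proof.* Suppose that $H$ is good. Let

$$D=\operatorname{rank}Z_{G\cap H:}=\dim V-\dim(V\cap W).$$

No pivot increases $D$, and a pivot in a clean row decreases it by one. By (F2), $Z_{G\cap H:}$ has at least $Da'$ nonzero entries. Each iteration therefore multiplies $\mathbb ED$ by at most $1-a'/(|H|n_2)$. At the end $\mathbb ED\le\epsilon/2$, and $D=0$ means success. The set $H$ fails to be good with probability at most $\epsilon/2$.

The number of pivots is at most $r+|H\cap\Gamma|$. Its expectation is at most

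$$r+qs\le r+\min\{s,\,64(r+\lambda)s/a\}=O(\rho+\lambda s/a).$$

Also $\mathbb E|H|/a'\le8n_1/a$. Since $s\le n_1$, the bound follows. $\blacksquare$

### 3.2 Using the sparsity number of the row space

Now let $s<a$. We want to divide the search term $n_1n_2/a$ by $b$. The obstacle is that noisy pivots destroy the sparsity number of the residual. If a noisy pivot row equals $v+e_j$, where $v\in V$ and $j\notin C$, then the residual of $v$ has only one nonzero entry.

We split the task into finding separating columns, and using them to choose rows whose clean members span $V$. We treat the second task first. A row set that spans after *every* deletion of $s$ rows may need $s+1$ times the rank [2]. Against a fixed unknown deletion, a random set of five times the rank is enough.

**Lemma 2.** *Let $A=N_{:C}$ have rank $d$, where $C$ is separating. From $A$ alone one can draw, in polynomial time, a set $K$ of at most $5d$ rows such that the rows of $N_{K\cap G:}$ span $V$ with probability at least $1-s/(4a)$.*

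*Proof.* Let $L$ be the span of the clean rows of $A$. Since $C$ is separating, it suffices that the rows of $A_{K\cap G:}$ span $L$. We may assume $d\ge1$.

Consider the convex hull of the indicator vectors of the row bases of $A$, and let $x$ be its point of least Euclidean norm. This is Fujishige's lexicographically optimal base. In polynomial time one can compute $x$ and write it as a convex combination of bases [4, 5]. Draw a basis $B$ from this combination, so that $\Pr(i\in B)=x_i$. Then draw further rows independently from the distribution $x/d$. Let $K$ consist of $B$ and the first $4d$ draws.

Optimality of $x$ gives $\sum_{i\in B'}x_i\ge\|x\|_2^2$ for every basis $B'$. For $B$, equality holds in expectation, so $B$ is almost surely a basis of minimum $x$-weight. By basis exchange,

$$\text{every row } i \text{ of } A \text{ is a combination of rows } g\in B \text{ with } x_g\le x_i. \tag{1}$$

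Fix $B$, and list its noisy rows as $g_1,\dots,g_m$ in order of nondecreasing weight. Let $F$ be the span of the clean rows chosen so far, including those in $B$. Let $k\le m$ be the least index such that

$$L\subseteq F+\operatorname{span}(A_{g_1:},\dots,A_{g_k:}).$$

This index never increases, and we are done when it is zero.

Suppose that $k\ge1$, and put $F'=F+\operatorname{span}(A_{g_1:},\dots,A_{g_{k-1}:})$. By (F1), at least $a$ clean rows of $A$ lie outside $F'$. By (1), each of them has weight at least $x_{g_k}$. Each also lies in $F'+\operatorname{span}(A_{g_k:})$, and so generates this space together with $F'$. Drawing any of them therefore lowers the index.

It follows that the expected number of draws spent at index $k$ is at most $d/(ax_{g_k})$. Averaging over $B$, the expected total number of draws needed is at most

$$\mathbb E\sum_{g\in B\cap\Gamma}\frac{d}{ax_g}=\sum_{g\in\Gamma:\,x_g>0}x_g\cdot\frac{d}{ax_g}\le\frac{ds}{a}.$$

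Markov's inequality finishes the proof. $\blacksquare$

We turn to finding separating columns. We give the rows random priorities $t_i$ and always pivot on the earliest available row. For each row $i$ we record the latest priority $\tau_i$ that has been used to modify it. This bounds the number of noisy rows that can have entered its residual, and we sample row $i$ more heavily when $\tau_i$ is large.

Put $\ell=\log(er)$. The absolute constants $c_1,c_2$ are chosen in the proof.

**Algorithm 2.**

1. Draw $H$ as in Lemma 1 with $\lambda=5$, and work only in $N_{H:}$. Give each row a fresh independent priority $t_i\sim\mathrm{Exp}(1)$. Set $\tau_i=0$ and $R=C=\emptyset$.
2. Define $\mathrm{Pivot}(j)$ as follows. Read column $j$, and let $p$ be the row with the smallest $t_p$ in the support of $Z_{:j}$. Set $\tau_i\leftarrow\max\{\tau_i,t_p\}$ for every $i$ in this support. Then pivot at $(p,j)$.
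3. Run a clock for time $c_1\ell$. Observe each entry of row $i$ at Poisson rate $w_i/a'$, where
$$w_i=\frac{1+a'\tau_i}{b}+\frac{a'\tau_i}{\ell}.$$
4. An observation with $Z_{ij}\neq0$ is a *hit*. At each hit, pause the clock and do the following.
   - Call $\mathrm{Pivot}(j)$. Let $S$ be the support of $Z_{:j}$ just before this pivot, and set $f=c_2$.
   - While $f>0$, decrease $f$ by one and read a uniformly random row of $S$. If its residual is nonzero, call $\mathrm{Pivot}(j')$ for one column $j'$ in its support, and increase $f$ by $c_2$.
5. Return $C$.

**Lemma 3.** *If $s<a$, Algorithm 2 returns a separating set with probability at least $3/4$. Moreover $\mathbb E|C|=O(r)$, and the cost is*

$$O\Big(r(n_1+n_2)+\Big(\frac{n_1}{a}+r\Big)\frac{n_2\ell}{b}\Big).$$

*Proof.* All rows in this proof belong to $H$.

*Step 1: two invariants.* Let $\sigma_i$ be the least $t\ge0$ such that $N_{i:}$ is spanned by the rows of priority at most $t$. We claim that at all times

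$$\tau_i\le\sigma_i\le t_i,\qquad Z_{i:}-N_{i:}\in\operatorname{span}\{N_{p:}:t_p\le\tau_i\}. \tag{2}$$

When $\tau_i$ is raised to $t_p$, the column $Z_{:j}$ is a combination of columns of $N$. It vanishes on all rows of priority below $t_p$, but not on row $i$. Hence $\sigma_i\ge t_p$, which proves the first claim.

The pivot subtracts a multiple of $Z_{p:}$ from $Z_{i:}$. By induction and $\tau_p\le t_p$, the vector $Z_{p:}$ is spanned by rows of priority at most $t_p$. This proves the second claim.

*Step 2: the cost.* We have $\mathbb E|H\cap\Gamma|=qs\le8a'=O(r)$, so $\mathbb E\operatorname{rank}N_{H:}=O(r)$. This bounds the expected number of pivots, which is $\mathbb E|C|$. Each pivot accounts for one column and at most $c_2+1$ rows read.

The sum $\sum_i\sigma_i$ is the integral over $t$ of the number of rows not spanned by those of priority at most $t$. While this number is $m$, the span next grows after an exponential time of rate $m$. Each unit of rank thus contributes $1$ in expectation, and

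$$\mathbb E\sum_i\sigma_i=\mathbb E\operatorname{rank}N_{H:}=O(r).$$

This is a form of the sampling lemma in [8]. By (2), the expected number of Poisson observations is at most

$$c_1\ell n_2\,\mathbb E\sum_i\Big(\frac{1}{a'b}+\frac{\sigma_i}{b}+\frac{\sigma_i}{\ell}\Big)=O\Big(\frac{n_1n_2\ell}{ab}+\frac{rn_2\ell}{b}+rn_2\Big).$$

*Step 3: a good event.* Let $X_k$ count the noisy rows of priority at most $2^k/a'$. It is binomial with mean at most $8\cdot2^k$. Chebyshev's inequality gives

$$\sum_{k\ge0}\Pr(X_k>48\cdot2^k)\le\sum_{k\ge0}\frac{8\cdot2^k}{(40\cdot2^k)^2}=0.01.$$

With Lemma 1 and Markov's inequality, the following therefore hold together with probability at least $0.97$:

- $H$ is good;
- $|H\cap\Gamma|\le800a'$;
- $X_k\le48\cdot2^k$ for all $k\ge0$.

From now on, fix $H$ and priorities with these properties.

*Step 4: a potential.* Let $\Phi$ be the largest $h$ for which there is a chain of subspaces

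$$W=W_0\subset W_1\subset\dots\subset W_h$$

with at least $a'/2$ clean rows in each difference $W_k\setminus W_{k-1}$. Each step increases the intersection with $V$, so $\Phi\le r$. Enlarging $W$ cannot increase $\Phi$. If $W$ absorbs at least $a'/2$ new clean rows, then $\Phi$ strictly decreases. If $C$ is not separating, then $\Phi\ge1$ by (F4) and (F1).

We claim that a hit in a clean row decreases $\Phi$ with conditional probability at least $1/2$. By (F2), the set $S$ contains $g\ge a'$ clean rows, none of which lay in $W$ before the hit. As long as fewer than half of them lie in $W$, a random row of $S$ has nonzero residual with probability at least

$$\frac{g/2}{g+800a'}\ge\gamma:=\frac1{1602}.$$

Put $\theta=1-\gamma/2$, and choose the integer $c_2$ so that $\theta^{c_2}\le1/2$. During this period, one iteration multiplies $\theta^f$ in expectation by at most $\theta^{-1}(1-\gamma/2)=1$. By optional stopping, $f$ reaches zero during this period with probability at most $\theta^{c_2}\le1/2$. The loop always terminates, since the number of pivots is finite. This proves the claim.

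*Step 5: the rate of clean hits.* This rate equals

$$\frac1{a'}\sum_{i\text{ clean}}w_i\|Z_{i:}\|_0.$$

Suppose that $C$ is not separating and $\Phi=h$. We claim that the rate is at least

$$\max\{1,\ h/196-2\ell\}. \tag{3}$$

The bound $1$ follows from (F2), (F3) and $w_i\ge1/b$.

For the other bound, take a chain of length $h$, and choose one clean row from each difference. These $h$ rows are independent modulo $W$, so their residuals are independent. We bound their total contribution to $\sum w_i\|Z_{i:}\|_0$.

A chosen row with $a'\tau_i\ge\ell$ contributes at least $1$. Put each other chosen row in the class $k\ge0$ determined by

$$2^{k-1}<1+a'\tau_i\le2^k.$$

Only classes with $2^{k-1}<2\ell$ occur. By (2), the residuals in class $k$ lie in $V+E_k$, where $E_k$ is spanned by $X_k\le48\cdot2^k$ noisy rows. Any $49\cdot2^k$ of these residuals therefore have a nonzero combination in $V$, and so have at least $b$ nonzero entries in total. Since $w_i\ge2^{k-1}/b$, a class with $h_k$ chosen rows contributes at least

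$$\frac{2^{k-1}}{b}\cdot b\Big\lfloor\frac{h_k}{49\cdot2^k}\Big\rfloor\ge\frac{h_k}{98}-2^{k-1}.$$

Summing, the $h$ chosen rows contribute at least $h/98-4\ell$. We can make $\lceil a'/2\rceil$ disjoint choices of such rows, which proves (3).

*Step 6: conclusion.* Let the clock run without a limit. By Steps 4 and 5, the expected time until $C$ is separating is at most

$$\sum_{h=1}^r\frac{2}{\max\{1,\ h/196-2\ell\}}=O(\ell).$$

For large enough $c_1$, this time exceeds $c_1\ell$ with probability at most $0.2$. Together with Step 3, the failure probability is below $1/4$. $\blacksquare$

The final algorithm repeats this search until a test confirms that the columns are separating. It then applies Lemma 2 several times.

**Algorithm 3.**

1. Run Algorithm 2, and read the returned columns in full.
2. Apply the sampler of Lemma 2 to these columns, and complete from the sampled rows. This gives new $R$, $C$ and $Z$.
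3. Draw a fresh $H$ as in Lemma 1 with $\lambda=\lceil\log(8/\epsilon)\rceil$. Observe $\lceil\lambda|H|n_2/(a'b)\rceil$ independent uniformly random entries of $Z_{H:}$. Whenever a row shows its first nonzero entry, read the whole column of that entry. If this column of $Z$ has at least $a$ nonzero entries, reject the round at once and restart from line 1.
4. If $\kappa\le s$, let $K$ be the union of $\kappa$ independent samples from Lemma 2 applied to $N_{:C}$. If $\kappa=s+1$, let $K$ be the union of $s+1$ successive layers, each a basis of the rows of $N_{:C}$ not yet chosen.
5. Complete from $K$ and output $\widehat N$.

The layers in line 4 are the usual sparse certificate [2, 10].

**Theorem 2.** *If $s<a$, Algorithm 3 runs in expected polynomial time, succeeds with probability at least $1-\epsilon$, and has cost*

$$O\Big(\kappa r(n_1+n_2)+\frac{n_1n_2}{ab}\log\frac r\epsilon+\frac{rn_2}{b}\log r\Big).$$

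*Proof.* By Lemmas 2 and 3, line 2 gives $Z_{G:}=0$ with probability at least $(3/4)^2>1/2$. In that case every column of $Z$ has at most $s<a$ nonzero entries, and the round is accepted. The expected number of rounds is thus at most $2$.

Suppose that $C$ is not separating in line 3. If $H$ is good, then $Z_{H:}$ has at least $a'b$ nonzero clean entries by (F2) and (F3). Finding one causes rejection, by (F2). Such a round is therefore accepted with probability at most $2e^{-\lambda}\le\epsilon/4$. Summing over rounds, the accepted $C$ is separating with probability at least $1-\epsilon/2$.

Assume that it is. If $\kappa\le s$, Lemma 2 bounds the probability that the clean rows of $K$ fail to span $V$ by

$$\Big(\frac{s}{4a}\Big)^\kappa\le\frac12\Big(\frac{s}{a+s}\Big)^\kappa\le\frac\epsilon2.$$

If $\kappa=s+1$, some layer has no noisy row. That layer spans every row of $N_{:C}$ outside $K$, so the clean rows of $K$ span $V$. In both cases (F4) gives the claimed success probability.

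Line 3 makes $O(\lambda n_1n_2/(ab))$ single observations in expectation. It reads at most $1+|H\cap\Gamma|$ columns, and

$$\mathbb E|H\cap\Gamma|\le\min\{s,\,64(r+\lambda)s/a\}=O(\kappa r),$$

because either $\kappa=s+1$ or $\kappa\ge(s/a)\log(1/\epsilon)$.

Lemma 3 bounds the cost of lines 1 and 2, and shows that $\mathbb E|C|=O(r)$ in each round. By Wald's identity, the same bounds hold for the sums over all rounds. In particular $\mathbb E|K|=O(\kappa r)$, and the result follows. $\blacksquare$

### 3.3 Lower bounds

The following bounds apply to all adaptive algorithms, whatever their running time.

**Theorem 3.**

1. *We have $Q=\Omega(r(n_1+n_2))$ and*
$$Q=\Omega\Big(\frac{n_1n_2}{ab}\min\Big\{\log\frac r\epsilon,\ \max\{a,b\}\Big\}\Big).$$
*Both bounds hold even if no row is noisy.*
2. *If $b=1$, then $Q=\Omega(\min\{n_1n_2,\ \rho(n_1+n_2)\})$.*
3. *If $s<a$ and $r(a+s)\le n_1$, then $Q=\Omega(\kappa rn_2)$.*

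*Proof.* Fix an algorithm with failure probability at most $\epsilon$, and write $Q$ for its cost. We use two standard observations.

**(L1)** Suppose that two instances differ in a row that is clean in both. On the first, the algorithm misses every differing entry with probability at most $2\epsilon$. Indeed, on that event the two runs coincide, and one of them fails.

**(L2)** Suppose that a block of clean rows equals $XY$. Here $X$ is a fixed Vandermonde matrix with $r$ columns and rank $r$, and $Y$ is a standard Gaussian $r\times n_2$ matrix independent of the other rows. Then the algorithm observes at least $(1-\epsilon)rn_2$ entries of the block in expectation. Indeed, given the whole transcript, a column of the block with fewer than $r$ observed entries is Gaussian with nonzero covariance. The output is then wrong almost surely.

*Part 1.* Take $N=XY$. Its sparsity numbers are almost surely $n_1-r+1\ge a$ and $n_2-r+1\ge b$. Thus (L2) and its transpose give the first bound.

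For the second bound, assume $a\ge b$ by symmetry, and let

$$k=\min\{r,\ \lfloor n_1/(2a)\rfloor,\ \lfloor n_2/(2b)\rfloor\}.$$

Choose $k$ uniformly random $a\times b$ blocks with disjoint row sets and disjoint column sets. Let $N$ be $1$ on the blocks and $0$ elsewhere. Let $N^{(j)}$ be $N$ with block $j$ erased. All of these are valid instances with no noisy rows.

On input $N$, the $k$ events "the output is $N^{(j)}$" are disjoint failures. By symmetry they are equally likely. Hence

$$\Pr\big(\text{the run on }N^{(k)}\text{ succeeds and observes no entry of block }k\big)\le\epsilon/k. \tag{4}$$

With probability at least $1/2$, the run on $N^{(k)}$ succeeds and makes at most $4Q$ observations. Condition on such a run and on the first $k-1$ blocks. Block $k$ is then uniform among at least $n_1/2$ free rows and $n_2/2$ free columns. With probability at least $1/2$, its columns contain at most $D=16Qb/n_2$ observed entries.

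If $D\ge n_1/8$, then $Q\ge n_1n_2/(128b)$, and we are done. Otherwise, the rows of the block avoid these entries with probability at least $(1-4D/n_1)^a\ge e^{-8Da/n_1}$. Then (4) gives

$$\frac14\exp\Big(-\frac{128\,Qab}{n_1n_2}\Big)\le\frac\epsilon k,\qquad\text{so}\qquad Q=\Omega\Big(\frac{n_1n_2}{ab}\log\frac k\epsilon\Big).$$

Finally, if $k<r$, then $k\ge n_1/(4a)$ or $k\ge n_2/(4b)$. Hence $\frac{n_1n_2}{ab}\log\frac rk\le4r(n_1+n_2)$. By the first bound, we may replace $k$ with $r$.

*Part 2.* Take $m=1+\lfloor s/(4(r+a))\rfloor$ disjoint groups of $r+a-1$ rows, and make all other rows zero. Then $mr\ge\rho/5$, and at least $n_1/2$ rows are zero. Any one group may be declared clean, together with the zero rows, since the other groups contain at most $s$ rows.

Let $X$ be an $(r+a-1)\times r$ Vandermonde matrix with distinct nodes. Its column space has sparsity number $a$. Fill the groups with independent matrices $XY_k$. Applying (L2) to each group gives $Q=\Omega(\rho n_2)$.

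Next, use only $m'=\min\{m,\lfloor n_2/r\rfloor\}$ groups. Give group $k$ its own set $C_k$ of $r$ columns, place $X$ there, and put zeros everywhere else. In any zero row, change one entry in $C_k$ to $1$. The result is still valid with group $k$ and that row clean. By (L1), each such entry is observed with probability at least $1-2\epsilon$. Hence $Q=\Omega(n_1m'r)=\Omega(n_1\min\{\rho,n_2\})$.

*Part 3.* Choose a basis $v_1,\dots,v_r$ of a subspace with sparsity number at least $b+1$. Let $N$ consist of $a+s$ copies of each $v_k$, padded with zero rows, with every row clean.

Fix $k$ and a column $j$. Choose $a$ of the copies of $v_k$ uniformly at random, and replace them by $v_k+e_j$. Declare the other $s$ copies noisy. Each combination of the basis vectors changes in at most one coordinate, so this is a valid instance.

Let

$$m=\Big\lfloor\min\Big\{\frac{s+1}2,\ \frac{\log(1/(4\epsilon))}{2\log(1+a/s)}\Big\}\Big\rfloor.$$

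Suppose that the run on $N$ observes column $j$ in at most $m$ copies of $v_k$. It then misses all the altered positions with probability at least

$$\prod_{i=0}^{m-1}\frac{s-i}{a+s-i}\ge\Big(\frac{s}{2(a+s)}\Big)^m\ge(1+a/s)^{-2m}\ge4\epsilon.$$

By (L1), the run must therefore observe more than $m$ of these entries with probability at least $1/2$. Since $\epsilon\le1/16$, we have $m+1\ge\kappa/4$. Summing over the $rn_2$ pairs $(k,j)$ gives $Q\ge\kappa rn_2/8$. $\blacksquare$

**Corollary 1.** *In each of the three cases in the table of Section 1, $Q$ equals the stated expression up to constant factors. This order is attained in expected polynomial time.*

*Proof.* In the first case, use Theorem 1 or read the whole matrix. The last term of Theorem 1 is absorbed by the second if $s\le n_2$. It is absorbed by the first if $\epsilon$ is constant, since $s/a\le2\rho$. Parts 1 and 2 of Theorem 3 give the lower bound.

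In the other two cases, use Theorem 2. Its last term is absorbed by the first if $b\ge\log r$, and by the second if $n_1\ge ra$. Parts 1 and 3 of Theorem 3 give the lower bounds. $\blacksquare$

Outside these cases the theorems still hold, but we do not claim that the bounds match. In particular, we leave open the optimal dependence on $b$ when $s\ge a$.
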